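# Technical Note: A Tight Approximation Threshold for Maximum Likelihood Estimation of the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a polynomial-time algorithm can approach the maximum likelihood of the Markov chain choice model when the offered subsets are arbitrary. We measure a fitted model by the geometric mean of the probabilities that it assigns to the observed purchases. With $n$ products, the uniform parameters, from which Şimşek and Topaloglu start their expectation-maximization algorithm, are within a factor $n$ of the maximum. We show that, unless P = NP, no polynomial-time algorithm guarantees a factor $n^{1-\delta}$ for any fixed $\delta>0$. This result holds even for noise-free data, in which the purchase frequencies are exactly those of some Markov chain choice model. Without any complexity assumption, we also construct noise-free data on which the expectation-maximization algorithm, started from the uniform parameters, stays a factor $\Omega(n^{1-\delta})$ below the maximum forever. Lastly, if at most $d$ products are unavailable to each customer, then a concave program achieves a factor $d$, whereas achieving $d^{1-\delta}$ for all $d$ is NP-hard.

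## 1 Introduction

The Markov chain choice model describes substitution as a random walk over the products that ends at the first available one. The model is flexible, and a revenue-maximizing assortment can be computed efficiently once its parameters are known. To obtain the parameters from sales records, Şimşek and Topaloglu (2018) develop an expectation-maximization algorithm. With a positive lower bound on the parameters, they prove that the likelihood never decreases and that all limit points satisfy a first-order optimality condition. They point out that the algorithm may miss the global maximum.

In this paper, we ask how much stronger a guarantee one can hope for, from this algorithm or any other. We work with the per-customer likelihood, which is the geometric mean of the probabilities assigned to the observed purchases. With $n$ products, setting every parameter to $1/n$ gives a per-customer likelihood of at least $1/n$. Thus, an estimator that ignores the data is within a factor $n$ of the best fit. One would expect to do far better, at least when the model is correctly specified and there is no sampling noise. We show that this is not possible in the worst case.

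**Main Contributions.** Our main result is that it is NP-hard to approximate the maximum per-customer likelihood within $n^{1-\delta}$ for any fixed $\delta>0$, even when some Markov chain choice model reproduces the data exactly. So, unless P = NP, the starting point of the expectation-maximization algorithm already has the best worst-case exponent among all polynomial-time methods that output a Markov chain choice model.

The exact fit is the main obstacle in the proof. Our reduction must write down every purchase probability of a Markov chain that it cannot compute. We give a construction in which these probabilities do not depend on the hidden solution. To show that all Markov chains fit poorly when there is no solution, we prove a structural lemma on the order in which a Markov chain visits its states.

We give two complementary results. First, we construct noise-free data whose maximum per-customer likelihood is a constant, but on which all iterates of the expectation-maximization algorithm from the uniform start have per-customer likelihood at most $n^{-1+\delta}$. Second, we give a concave program with approximation ratio $d$, where $d$ is the largest number of products unavailable to a customer. By our main result, the exponent of $d$ cannot be reduced unless P = NP.

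**Related Literature.** Blanchet et al. (2016) introduce the model and express its parameters through the choice probabilities of subsets that omit at most one product. Gupta and Hsu (2020) recover the parameters efficiently from exact choice probabilities of prescribed subsets of two consecutive sizes. Both papers need particular subsets to be offered, whereas Şimşek and Topaloglu (2018) take whatever subsets appear in the data, as we do. Akcay et al. (2026) extend the expectation-maximization algorithm to panel data and show that evaluating the probability of a purchase history is #P-hard. In our setting, the likelihood is easy to evaluate and the difficulty lies in maximizing it. Chierichetti et al. (2023) approximately fit a random utility model in polynomial time when all subsets of a fixed size are observed. Abe and Warmuth (1992) prove hardness of approximate likelihood maximization for probabilistic automata, where one observes emitted strings. We know of no published bound on the approximation ratio for our problem.

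Our reduction builds on the hardness of approximating cliques and colorings. Representing the accepted outcomes of a proof verifier as vertices is due to Feige et al. (1996), and Håstad (1999) obtains the exponent $1-\delta$ for cliques. Feige and Kilian (1998) and Khot (2001) cover all accepted outcomes by a family of correct proofs. We need an exact cover, which we obtain by adding masks to the verifier of Håstad and Khot (2005). Our amplification follows Zuckerman (2007).

**Outline.** Section 2 defines the problem and states the main result. Section 3 gives our construction of purchase data, and Section 4 applies it to the expectation-maximization algorithm. Section 5 proves the main result. Section 6 gives the concave program, and Section 7 concludes.

## 2 Choice Model and Estimation Problem

The set $N$ consists of $n$ products, including a no-purchase option $\phi$ that is always offered. The parameters are a probability vector $\boldsymbol\lambda$ and a stochastic matrix $\boldsymbol\rho$ over $N$. Consider the Markov chain with initial distribution $\boldsymbol\lambda$ and transition matrix $\boldsymbol\rho$. For $i\in S\subseteq N$, the purchase probability $\Theta_i(S\,|\,\boldsymbol\lambda,\boldsymbol\rho)$ is the probability that this chain reaches $S$ and first does so at $i$. We let the chain continue forever, which does not affect these probabilities.

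A data set lists the offered subset $\hat S^t$ and the purchase $\hat c^t\in\hat S^t$ of each customer $t=1,\ldots,\tau$. The log-likelihood and the per-customer likelihood are

$$L_I(\boldsymbol\lambda,\boldsymbol\rho)=\sum_{t=1}^{\tau}\log\Theta_{\hat c^t}(\hat S^t\,|\,\boldsymbol\lambda,\boldsymbol\rho),\qquad G(\boldsymbol\lambda,\boldsymbol\rho)=\exp\big(L_I(\boldsymbol\lambda,\boldsymbol\rho)/\tau\big).$$

Let $G^*$ be the supremum of $G$. An algorithm has approximation ratio $a$ if it returns rational parameters with $G\ge G^*/a$. Equivalently, it loses at most $\log a$ in log-likelihood per customer. The uniform parameters $\lambda_i=\rho_{i,j}=1/n$ give purchase probabilities $1/|S|$, so they have ratio $n$.

We call a data set *noise-free* if there are parameters whose purchase probabilities equal the observed purchase frequencies for every subset in the data. By Gibbs' inequality, such parameters maximize $G$.

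Each purchase probability is a sum of nonnegative monomials, one for each path, so it is lower semicontinuous in the parameters. Therefore, any strict lower bounds on purchase probabilities that hold for some parameters also hold for some strictly positive parameters. The next theorem is our main result.

**Theorem 1** *Fix $\delta\in(0,1)$. There is a polynomial-time algorithm that maps each 3-SAT formula to a data set with the following properties.*

*(a) If the formula is satisfiable, then the data set is noise-free and $G^*\ge n^{-\delta}$.*

*(b) If the formula is unsatisfiable, then for every $(\boldsymbol\lambda,\boldsymbol\rho)$, at least a fraction $1-\delta$ of the customers have $\Theta_{\hat c^t}(\hat S^t\,|\,\boldsymbol\lambda,\boldsymbol\rho)\le n^{-1+\delta}$. In particular, $G^*\le n^{-1+2\delta}$.*

*Furthermore, unless P = NP, no polynomial-time algorithm has approximation ratio $n^{1-\delta}$ on all noise-free data sets.*

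## 3 Purchase Data from Systems of Tests

A *test system* has a set $P$ of variables, taking values in an alphabet of size $q$, and a set $V$ of tests. Test $v$ reads a nonempty set $R_v\subseteq P$, whose size does not depend on $v$, and accepts exactly $K$ assignments to $R_v$. A *view* of $v$ is a pair $(v,\alpha)$, where $\alpha$ is an accepted assignment. The system is *resolvable* if there are $K$ assignments $\Pi_1,\ldots,\Pi_K$ to all of $P$ whose restrictions to each $R_v$ give each view of $v$ exactly once.

Fix positive integers $r$ and $m$. A *pattern* $z=(p_1,\ldots,p_r;b_1,\ldots,b_r)$ lists $r$ variables, possibly with repetitions, and $r$ values. The view $(v,\alpha)$ *matches* $z$ if $p_j\in R_v$ and $\alpha(p_j)=b_j$ for all $j$. We use $I_z$ to denote the set of views, of all tests, that match $z$. We use $Z_v$ to denote the set of patterns whose variables lie in $R_v$. Each view of $v$ matches a fraction $q^{-r}$ of $Z_v$.

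**Construction of the Data.** The products are the views, a *twin* $i'$ for each view $i$, and $\phi$. Thus, $n=2K|V|+1$. For each test $v$ and each $(z_1,\ldots,z_m)\in Z_v^m$, we set $B=I_{z_1}\cup\cdots\cup I_{z_m}$ and

$$S=\{\text{views of }v\}\ \cup\ B\ \cup\ \{i': i\in B\text{ is a view of }v\}\ \cup\ \{\phi\}. \tag{1}$$

We offer this subset to $K$ customers, one for each view $i$ of $v$. The customer for view $i$ purchases $i'$ if $i\in B$ and purchases $i$ otherwise.

A uniformly random customer corresponds to a uniformly random view $(v,\alpha)$ and $m$ independent uniform patterns from $Z_v$. Hence, at most a fraction $mq^{-r}$ of the customers purchase twins. The construction does not use $\Pi_1,\ldots,\Pi_K$, but the next lemma shows that these assignments yield an exact fit.

**Lemma 2** *If the test system is resolvable, then the data set is noise-free and $G^*=1/K$.*

*Proof.* We form $K$ paths. Path $h$ goes through the twins of the views that agree with $\Pi_h$, then through these views themselves, and ends at $\phi$. Every product other than $\phi$ lies on exactly one path. So, choosing a path uniformly and following it is a Markov chain.

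Consider the subset in (1), and let $i$ be the view of $v$ on path $h$. If $i\in B$, then $i'$ is the only offered twin on this path, so it is purchased. Suppose that $i\notin B$. Each $z_j$ involves only variables in $R_v$, so $\Pi_h$ disagrees with each $z_j$. Therefore, no view on path $h$ lies in $B$, no twin on this path is offered, and $i$ is purchased. Thus, the $K$ paths produce exactly the $K$ distinct purchases in the data, each with probability $1/K$. □

A lower bound $\epsilon\le n^{-3}$ on the parameters hardly changes this optimum. Replacing each parameter $x$ above by $(1-n\epsilon)x+\epsilon$ retains at least a fraction $(1-n\epsilon)^n\ge1-1/n$ of the probability of each path.

## 4 A Bad Instance for the Expectation-Maximization Algorithm

An iteration of the algorithm of Şimşek and Topaloglu (2018) computes the expected numbers of arrivals and transitions, conditional on the purchases. Then, for $\boldsymbol\lambda$ and for each row of $\boldsymbol\rho$, it maximizes $\sum_j\Delta_j\log x_j$ over probability vectors with entries at least $\epsilon$, where $\Delta_j$ are the corresponding expected counts. The maximizer is unique unless all counts vanish, in which case we keep the row unchanged. We allow $\epsilon=0$. The row of $\phi$ affects neither the counts nor the likelihood.

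**Theorem 3** *For each $\delta\in(0,1)$, there are a constant $K$ and noise-free data sets with arbitrarily large $n$, polynomially many customers and $G^*=1/K$ such that the following holds. For any $\epsilon\in[0,1/n]$, all iterates and limit points of the expectation-maximization algorithm started from the uniform parameters satisfy $G\le n^{-1+\delta}$.*

*Proof.* Fix integers $D>2/\delta$, $m$ and $q$ with $D(1-1/D)^m\le\delta/6$ and $m/q\le\delta/6$. Let $H$ be large, and write $[H]=\{1,\ldots,H\}$. The variables are $[D]\times[H]$. Each $v\in[H]^D$ is a test that reads $(1,v_1),\ldots,(D,v_D)$ and accepts all $K=q^D$ assignments. The assignments that are constant on each set $\{j\}\times[H]$ show that this system is resolvable. We construct the data with $r=1$, so Lemma 2 applies and $n=2KH^D+1$.

Permuting the values of one variable permutes the views and the twins, and it maps the data set to itself. We call parameters *invariant* if all such permutations preserve them. The uniform parameters are invariant. Invariant parameters yield invariant expected counts and, by uniqueness of the maximizer, an invariant next iterate. Limits of invariant parameters are also invariant. So, it is enough to bound $G$ for invariant parameters.

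Follow the successive views that an invariant chain visits. A variable is *complete* once it has taken all $q$ values in these views. It is *refreshed* when the current view reads it and the preceding view does not. Permuting the values of a variable fixes every view that does not read it. Thus, conditional on the past and on the variable being refreshed, its new value is uniform. An incomplete variable therefore takes an unseen value with probability at least $1/q$ at each refresh. It follows that each variable is refreshed at most $q^2$ times in expectation while incomplete.

Call test $v$ *open* if the chain visits a view of $v$ and no variable in $R_v$ is complete just before the first such visit. Unless this is the first visit to any view, it refreshes a variable in $R_v$. Letting $a_v$ be the probability that $v$ is open, we get $\sum_v a_v\le1+DHq^2$. Hence, the fraction of tests with $a_v>n^{-1+\delta/2}$ is $O(H^{1-\delta D/2})$, which is at most $\delta/6$ for large $H$.

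All but a fraction $\delta/3$ of the customers purchase a view and have patterns that mention all $D$ variables of their test $v$. Consider such a customer. If a variable in $R_v$ is complete before the chain visits a view of $v$, then the chain has already visited $B$. So, her purchase has probability at most $a_v$. We conclude that $G\le n^{-(1-\delta/2)^2}\le n^{-1+\delta}$. □

For $\epsilon>0$, Theorem 1 of Şimşek and Topaloglu (2018) shows that these limit points satisfy their first-order optimality condition. Thus, this condition guarantees essentially no better ratio than the uniform parameters. The example relies on symmetry, which a different starting point could break. The argument in the next section covers all polynomial-time algorithms.

## 5 Hardness of Approximation

### 5.1 Overview of the Reduction

In this section, the variables are binary, so there are $M=(2|P|)^r$ patterns. For $\kappa\in(0,1]$ and a positive integer $W$, a test system is *$(\kappa,W)$-sound* if, for every assignment $\Pi$ to $P$, all but at most $W$ views disagree with $\Pi$ on at least a fraction $\kappa$ of their variables. The next proposition supplies the test systems that we need. We prove it in Appendices A and B.

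**Proposition 4** *For each $\eta\in(0,1/4)$, there is $\kappa\in(0,1]$ such that the following holds for every positive integer $r$. A polynomial-time algorithm maps each 3-SAT formula to a binary test system with $K\le|V|^\eta$, $M\le|V|^\eta$ and $|V|$ larger than any prescribed constant. If the formula is satisfiable, then the system is resolvable. Otherwise, it is $(\kappa,W)$-sound for some $W\le|V|^{2\eta}$.*

For a view to have a large purchase probability, the chain must often reach it before reaching $B$. In Section 5.2, we show that if the chain does so for many views, then it singles out a large set of views that match few patterns. In Section 5.3, we show that a sound system has no such set.

### 5.2 A Property of Markov Chains

Consider a finite Markov chain with positive transition probabilities and a given initial distribution, along with $M\ge1$ sets of states $I_z$ and a threshold $\xi\in(0,1]$. We say that state $i$ *evades* $z$ if the chain visits $i$ strictly before any visit to $I_z$ with probability greater than $\xi$. The point of the next lemma is that its bound is polynomial in $M$ and linear in $1/\xi$.

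**Lemma 5** *Let $Q$ be a positive integer. Every set $U$ of at least $170M^4Q/\xi$ states has a subset $C$ with $|C|\ge Q$ such that no state in $C$ evades any $z$ with $I_z\cap C\ne\varnothing$.*

*Proof.* For a set $A$ of at least $\ell$ states, an *$(A,\ell)$-run* from $x$ is a trajectory that starts at $x$ and stops once it has visited $\ell$ distinct states of $A$. It is finite with probability one. Its *record* is the set of indices $z$ for which it visits $I_z$.

Let $\Delta=2Q$, $\Lambda=(4M+1)\Delta\le10MQ$ and $U_0=U$. For $k=1,\ldots,4M$, let $U_k$ consist of the states $x\in U_{k-1}$ for which the $(U_{k-1},\Lambda)$-run from $x$ records an index evaded by $x$ with probability at most $1/4$.

First, we show that few states are removed at step $k$. Let $Y_z$ consist of the states $x\in U_{k-1}$ that evade $z$ and whose $(U_{k-1},\Lambda)$-run records $z$ with probability greater than $1/(4M)$. Every removed state lies in some $Y_z$.

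To bound $|Y_z|$, start the chain from its initial distribution. Whenever it visits $Y_z$ and no trial is in progress, we begin a trial, which is the $(U_{k-1},\Lambda)$-run from the current state. A trial contains at most $\Lambda$ distinct states of $Y_z$. Conditional on the past, it visits $I_z$ with probability greater than $1/(4M)$. So, at most $4M$ trials begin before the first visit to $I_z$ in expectation. Since each state in $Y_z$ evades $z$,

$$\xi\,|Y_z|\le\mathbb E\{\text{number of distinct states of }Y_z\text{ visited before }I_z\}\le4M\Lambda.$$

Summing over $z$ and $k$, we remove at most $16M^3\Lambda/\xi\le160M^4Q/\xi$ states. By induction, every $U_k$ has at least $\Lambda$ states, so all runs are well defined.

Next, for $k=0,\ldots,4M$, let $a_k$ be the smallest expected size of the record of a $(U_k,(k+1)\Delta)$-run, over all starting states. These numbers lie in $[0,M]$, so $a_k-a_{k-1}\le1/4$ for some $k\ge1$. Consider a run that attains $a_k$. Let $\mathcal R$ be its record and $x_1,\ldots,x_\Delta$ be the first $\Delta$ distinct states of $U_k$ that it visits. Along the same trajectory, let $\mathcal R_j$ be the record of the $(U_{k-1},k\Delta)$-run that begins at the first visit to $x_j$.

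After this visit, the long run visits at least $k\Delta$ further distinct states of $U_k\subseteq U_{k-1}$. Therefore, $\mathcal R_j\subseteq\mathcal R$. The strong Markov property gives $\mathbb E|\mathcal R_j|\ge a_{k-1}$, so

$$\mathbb P\{\mathcal R_j\ne\mathcal R\}\le\mathbb E|\mathcal R|-\mathbb E|\mathcal R_j|\le1/4.$$

Since $x_j\in U_k$ and $k\Delta\le\Lambda$, the same property shows that $\mathcal R_j$ contains an index evaded by $x_j$ with probability at most $1/4$. Thus, with probability at least $1/2$, the state $x_j$ evades no index in $\mathcal R$. On some trajectory, at least $\Delta/2=Q$ of the states $x_j$ have this property, and we take them as $C$. The run visits all of $C$, so every $z$ with $I_z\cap C\ne\varnothing$ lies in $\mathcal R$. □

### 5.3 Counting the Matched Patterns

A single view of $v$ matches a fraction $2^{-r}$ of $Z_v$. The next lemma shows that, in a sound system, a large set of views matches exponentially more.

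**Lemma 6** *In a $(\kappa,W)$-sound binary test system, every set $C$ of at least $2MW$ views contains a view $(v,\alpha)$ such that at least a fraction $2^{\kappa r-r}$ of the patterns $z\in Z_v$ satisfy $I_z\cap C\ne\varnothing$.*

*Proof.* Draw $(v,\alpha)$ uniformly from $C$. Draw $p_1,\ldots,p_r$ independently and uniformly from $R_v$, and set $b_j=\alpha(p_j)$. Let $\ell(\boldsymbol p)$ be the number of patterns with variables $\boldsymbol p=(p_1,\ldots,p_r)$ that are matched by some view in $C$. It is enough to show that $\mathbb E\,\ell(\boldsymbol p)\ge2^{\kappa r}$. Using $\mathsf H$ to denote entropy in bits, we have

$$\log_2\mathbb E\,\ell(\boldsymbol p)\ \ge\ \mathbb E\log_2\ell(\boldsymbol p)\ \ge\ \mathsf H(b_1,\ldots,b_r\,|\,\boldsymbol p)\ =\ \sum_{j=1}^r\mathsf H(b_j\,|\,\boldsymbol p,b_1,\ldots,b_{j-1}). \tag{2}$$

Fix $j$, and let $Y$ consist of $b_1,\ldots,b_{j-1}$ and all entries of $\boldsymbol p$ other than the $j$-th. This random variable takes at most $M$ values. For each value $y$, define an assignment $\Pi_y$ by letting $\Pi_y(p)$ be a most likely value of $b_j$ given $Y=y$ and $p_j=p$. If this event is impossible, then the value is arbitrary.

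By soundness, at least half of the views in $C$ disagree with every $\Pi_y$ on at least a fraction $\kappa$ of their variables. Conditional on the view, $p_j$ is uniform over $R_v$ and independent of $Y$. Therefore, $\mathbb P\{b_j\ne\Pi_Y(p_j)\}\ge\kappa/2$. A bit whose less likely value has probability $x$ has entropy at least $2x$. So, each term in the last sum in (2) is at least $\kappa$. □

### 5.4 Proof of Theorem 1

We may assume that $\delta$ is rational. Let $\eta=\delta/10$ and take $\kappa$ from Proposition 4. Set $\gamma=2^{\kappa r-r}$ and $m=\lfloor\delta2^r/3\rfloor$. Since $m\gamma\to\infty$ as $r\to\infty$, we can fix $r$ so that $(1-\gamma)^m\le\delta/3$. We apply Proposition 4 and construct the data as in Section 3. There are at most $K|V|M^m$ customers, so the construction takes polynomial time. Part (a) follows from Lemma 2, because $K\le n^\delta$.

For part (b), let $\xi=n^{-1+\delta}$. By lower semicontinuity, it is enough to consider strictly positive parameters. Let $U$ be the set of views $(v,\alpha)$ that evade more than a fraction $1-\gamma$ of $Z_v$. We claim that $|U|<340M^5W/\xi$. Otherwise, Lemma 5 with $Q=2MW$ gives a set $C\subseteq U$ to which Lemma 6 applies. For some view $(v,\alpha)\in C$, at least a fraction $\gamma$ of $Z_v$ is matched by views in $C$. This view evades none of these patterns, contradicting the definition of $U$. Since $n\le3K|V|$, for large $|V|$ we obtain

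$$\frac{|U|}{K|V|}\le1020\,|V|^{7\eta}\,n^{-\delta}\le\frac\delta3.$$

We discard three groups of customers: those who purchase a twin, those whose view is in $U$, and those whose view is outside $U$ but evades all $m$ of their patterns. These groups make up fractions at most $m2^{-r}$, $\delta/3$ and $(1-\gamma)^m$, for a total of at most $\delta$.

Any remaining customer purchases a view $i\notin B$ that does not evade one of her patterns $z$. All products in $I_z$ are offered to her. So, her purchase requires the chain to visit $i$ strictly before $I_z$, which has probability at most $\xi$. This proves part (b), including $G^*\le n^{-(1-\delta)^2}\le n^{-1+2\delta}$.

Finally, suppose that a polynomial-time algorithm has ratio $n^{1-\delta}$ on noise-free data. We apply the reduction with $\delta/4$ and run the algorithm up to its time bound. For a satisfiable formula, it returns parameters with $G\ge n^{-1+3\delta/4}$. For an unsatisfiable formula, all parameters have $G\le n^{-1+\delta/2}$. We can compute $G^\tau$ exactly in polynomial time by solving linear systems, after dropping the states that cannot reach the offered subset. Thus, we can decide satisfiability. □

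The conclusion is not special to the likelihood. In part (b), the overlap between the fitted and observed purchase distributions, averaged over the subsets in (1), is at most $\delta+K\xi\le\delta+n^{-1+2\delta}$. So, unless P = NP, no polynomial-time algorithm fits the model to all noise-free data with average total variation error bounded by a constant below one.

## 6 A Matching Approximation Algorithm

Our hard instances have many unavailable products. The next theorem shows that they must. Let $d=\max_t|N\setminus\hat S^t|\ge1$ and consider the concave program

$$\max\Big\{\sum_{t=1}^\tau\log\Big(\sum_{j\in N}y_{\hat c^t,j}+\sum_{i\notin\hat S^t}y_{i,\hat c^t}\Big)\ :\ \sum_{i,j\in N}y_{i,j}=1,\ \ \boldsymbol y\ge0\Big\}. \tag{3}$$

**Theorem 7** *Let $\boldsymbol y$ solve (3). Set $\lambda_i=\sum_jy_{i,j}$ and $\rho_{i,j}=y_{i,j}/\lambda_i$, choosing row $i$ arbitrarily if $\lambda_i=0$. Then $G(\boldsymbol\lambda,\boldsymbol\rho)\ge G^*/d$.*

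*Proof.* The argument of the $t$-th logarithm in (3) is the probability of purchasing $\hat c^t$ after at most one transition. So, $L_I(\boldsymbol\lambda,\boldsymbol\rho)$ is at least the optimal value of (3).

Now take any strictly positive parameters, and let $\sigma_1,\sigma_2,\ldots$ be the products in the order of their first visits. The point $y'_{i,j}=\frac1d\sum_{s=2}^{d+1}\mathbb P\{\sigma_1=i,\sigma_s=j\}$ is feasible for (3). A purchase of $c$ from $\hat S^t$ requires either $\sigma_1=c$, or $\sigma_1\notin\hat S^t$ and $c\in\{\sigma_2,\ldots,\sigma_{d+1}\}$. Its probability is therefore at most $\sum_jy'_{c,j}+d\sum_{i\notin\hat S^t}y'_{i,c}$. Hence, the log-likelihood of these parameters exceeds the optimal value of (3) by at most $\tau\log d$. Lower semicontinuity extends this bound to all parameters. □

We can solve (3) to any fixed accuracy in polynomial time, and for $d=1$ its solution is a global maximizer of the likelihood. Since $d<n$, Theorem 1 rules out a ratio of $d^{1-\delta}$ unless P = NP. This remains true for data with $d\le n^a$, for any fixed $a>0$. Indeed, we can add products that are always offered and never purchased. They act as copies of $\phi$, so they preserve $d$, $G^*$ and the exact fit.

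## 7 Conclusions and Research Directions

We showed that, unless P = NP, the best polynomial-time approximation ratio for the per-customer likelihood has exponent one in the number of products, even on noise-free data. A substantially stronger guarantee for any efficient method of fitting this model therefore needs additional assumptions, such as a small number of stock-outs or a suitable design of the offered subsets.

Our instances are asymptotic and adversarial, so they do not conflict with the good performance of the expectation-maximization algorithm in experiments. They also do not address prediction with models outside the Markov chain class. One open question is the best ratio for a fixed number $d\ge2$ of unavailable products. Another is whether Theorem 1 holds when we may fit an arbitrary ranking-based model, for which the proof of Lemma 5 does not apply.

## A Appendix: Resolvable Tests of Constant Size

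The notation introduced in each appendix is local to it. A *label cover instance* is a biregular bipartite graph with a map $\pi_e:\Sigma'\to\Sigma$ for each edge $e=(u,w)$. Labels $x_u\in\Sigma$ and $y_w\in\Sigma'$ satisfy this edge if $\pi_e(y_w)=x_u$. We use the following consequence of Arora et al. (1998), Feige (1998) and Raz (1998). Its last assertion is Lemma 6.9 in Håstad (2001).

**Label Cover.** There is $c>0$ such that, for every $\sigma>0$, a polynomial-time algorithm maps 3-SAT formulas to label cover instances with label sets of constant size. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\sigma$ of them. Also, for each $w$ and nonempty $Y\subseteq\Sigma'$, a uniformly random edge $e$ at $w$ satisfies $\mathbb E\{1/|\pi_e(Y)|\}\le|Y|^{-c}$.

The next lemma modifies the verifier of Håstad and Khot (2005) through the masks $s$ and $t$. The soundness analysis follows theirs and that of Håstad and Wigderson (2003).

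**Lemma 8** *For each positive integer $k$, a polynomial-time algorithm maps 3-SAT formulas to binary test systems whose tests read $4k+k^2$ variables and have $2^{4k}$ views. If the formula is satisfiable, then the system is resolvable. Otherwise, every assignment passes at most a fraction $2^{1-k^2}$ of the tests.*

*Proof.* We start from a label cover instance, with $\sigma$ to be chosen below. Arithmetic on bits is over $\mathbb F_2$. Let $\Omega=\Sigma'\times\mathbb F_2^k\times\mathbb F_2^k$. The variables are

$$F_i(u,f),\quad A_i(u,a),\quad B_j(w,b),\quad G_j(w,g),\quad H_{ij}(w,h),$$

for all $i,j\in[k]$, all vertices $u$ and $w$ on the two sides, and all functions $f,a:\Sigma\to\mathbb F_2$, $b:\Sigma'\to\mathbb F_2$ and $g,h:\Omega\to\mathbb F_2$. We enforce $H_{ij}(w,h+1)=H_{ij}(w,h)+1$ by keeping one variable for each pair $\{h,h+1\}$.

There is a test for each choice of a vertex $u$, edges $e_j=(u,w_j)$ and functions $f_i,a_i,b_j,g_j$, for $i,j\in[k]$. Writing $\pi_j=\pi_{e_j}$, we define

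$$h_{ij}(y,s,t)=f_i(\pi_j(y))+g_j(y,s,t)+\big(a_i(\pi_j(y))+s_i\big)\big(b_j(y)+t_j\big).$$

The test accepts when

$$H_{ij}(w_j,h_{ij})=F_i(u,f_i)+G_j(w_j,g_j)+A_i(u,a_i)\,B_j(w_j,b_j)\qquad\forall\,i,j\in[k]. \tag{4}$$

It reads $4k+k^2$ distinct variables, and its views correspond to the values of the $4k$ variables on the right side.

**Satisfiable Formulas.** Let the labels $x_u$ and $y_w$ satisfy all edges. For $s,t,s',t'\in\mathbb F_2^k$, consider the assignment

$$A_i(u,a)=a(x_u)+s_i,\qquad B_j(w,b)=b(y_w)+t_j,\qquad F_i(u,f)=f(x_u)+s'_i,$$

$$G_j(w,g)=g(y_w,s,t)+t'_j,\qquad H_{ij}(w,h)=h(y_w,s,t)+s'_i+t'_j.$$

It satisfies (4) in every test. In a fixed test, the values of $A_i$ and $B_j$ determine $s$ and $t$, after which the values of $F_i$ and $G_j$ determine $s'$ and $t'$. So, these $2^{4k}$ assignments give each view exactly once.

**Unsatisfiable Formulas.** Suppose that an assignment passes more than a fraction $2^{1-k^2}$ of the tests. For a random test, let $X_{ij}=1$ if equation $(i,j)$ in (4) holds and $X_{ij}=-1$ otherwise. Expanding $\prod_{i,j}(1+X_{ij})/2$, we see that some nonempty product of the $X_{ij}$ has expectation greater than $2^{-k^2}$. After relabeling, we may assume that this product contains $X_{11}$.

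For each $u$, we fix all choices other than $(e_1,f_1,a_1,g_1,b_1)$ so as to maximize the conditional expectation, and we drop the subscript 1. Each factor other than $X_{11}$ now depends only on $(u,f,a)$ or only on $(e,g,b)$. In $X_{11}$, we substitute

$$(-1)^{AB}=\tfrac12\big(1+(-1)^A+(-1)^B-(-1)^{A+B}\big)$$

and keep the term that contributes the most. Letting $\Gamma_w(h)=(-1)^{H_{11}(w,h)}$ and $\nu=2^{-k^2-1}$, we obtain functions $\alpha_u$ and $\beta_e$ with values $\pm1$ such that

$$\mathbb E\{\alpha_u(f,a)\,\beta_e(g,b)\,\Gamma_w(h_{11})\}\ge\nu, \tag{5}$$

where $e=(u,w)$ is a uniformly random edge.

We expand $\Gamma_w$ in the characters $(-1)^{\sum_{\omega\in J}h(\omega)}$, for $J\subseteq\Omega$. Since $\Gamma_w(h+1)=-\Gamma_w(h)$, only sets of odd size appear. Let $\bar J\subseteq\Sigma'$ consist of the labels that occur in an odd number of elements of $J$. Let $J_e\subseteq\pi_e(\bar J)$ consist of the labels with an odd number of preimages in $\bar J$. Both sets have odd size, so they are nonempty. Averaging over $f$ and $g$, the left side of (5) becomes

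$$\mathbb E_e\sum_J\hat\Gamma_w(J)\ \mathbb E_{a,b}\Big\{\hat\alpha_u(J_e;a)\,\hat\beta_e(J;b)\,(-1)^{\sum_{(y,s,t)\in J}(a(\pi_e(y))+s_1)(b(y)+t_1)}\Big\},$$

where $\hat\alpha_u$ and $\hat\beta_e$ are Fourier coefficients in the first argument. The exponent equals $\sum_{y\in\bar J}a(\pi_e(y))\,b(y)$, plus a function of $a$, plus a function of $b$. This bilinear form has rank $|\pi_e(\bar J)|$. By orthogonality of the Hadamard matrix, a bilinear form $\mathcal Q$ of rank $\ell$ satisfies

$$\big|\mathbb E\{\varphi(a)\psi(b)(-1)^{\mathcal Q(a,b)}\}\big|\le2^{-\ell/2}\,(\mathbb E\varphi^2)^{1/2}\,(\mathbb E\psi^2)^{1/2}$$

for all real functions $\varphi$ and $\psi$. By Parseval's identity, $\mu_u(X)=\mathbb E_a\hat\alpha_u(X;a)^2$, $\mathbb E_b\hat\beta_e(J;b)^2$ and $\hat\Gamma_w(J)^2$ are probability distributions over sets. So, the Cauchy–Schwarz inequality gives

$$\nu^2\le\mathbb E_e\sum_J\hat\Gamma_w(J)^2\,\mu_u(J_e)\,2^{-|\pi_e(\bar J)|}. \tag{6}$$

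Fix $L$ with $L^{-c}<\nu^2/2$. Since $2^{-x}\le1/x$, the last assertion on label cover shows that the terms in (6) with $|\bar J|>L$ contribute at most $L^{-c}$.

To bound the other terms, we label $u$ by a uniform element of a set $X$ drawn from $\mu_u$, using any label if $X$ is empty. We label $w$ by a uniform element of $\bar J$, where $J$ is drawn with probability $\hat\Gamma_w(J)^2$. If $X=J_e$ and $|\bar J|\le L$, then edge $e$ is satisfied with probability at least $1/L$. Thus, these terms contribute at most $L\sigma$. Choosing $\sigma=\nu^2/(2L)$ contradicts (6). □

## B Appendix: Proof of Proposition 4

Following Zuckerman (2007), we combine a condenser with walks on an expander. A distribution has min-entropy at least $x$ if every outcome has probability at most $2^{-x}$. We use two published results.

**Condensers** (Barak et al. 2005, Zuckerman 2007). For all $\eta,\beta\in(0,1/4)$, there are a constant $t$ and polynomial-time computable maps $C_1,\ldots,C_t:\{0,1\}^\ell\to\{0,1\}^{\ell'}$, with $\ell'=\Omega(\ell)$ and $\ell'\le\ell$, that have the following property for large $\ell$. If $X$ has min-entropy at least $\eta\ell$, then $(C_1(X),\ldots,C_t(X))$ is within total variation distance $2^{-\Omega(\ell)}$ of a mixture of distributions, in each of which some coordinate has min-entropy at least $(1-\beta)\ell'$.

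**Expanders** (Gabber and Galil 1981; see Section 8 of Hoory et al. 2006). For every square number of vertices, there is an explicit 8-regular graph whose transition matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in absolute value.

**Construction of the Tests.** We take the condenser with $\beta=1/288$, fix an integer $k\ge\max\{3,t/\eta\}$ and set $\kappa=1/(2t(4k+k^2))$. These constants do not depend on $r$. We refer to the tests from Lemma 8 as base tests. By repeating them as evenly as possible, we increase their number to the next power of four, say $4^a$. This step at most doubles the fraction passed by any assignment. We identify the base tests with the vertices of the $(6k^2)$-th power of the expander, which has degree $2^{18k^2}$ and nontrivial eigenvalues at most $2^{-k^2}$ in absolute value.

Let $\ell$ be a large constant multiple of the logarithm of the formula size, so that $\ell'\ge\max\{4a,18k^2\}$. A string of $\ell'$ bits specifies a starting vertex and a walk with $D=1+\lfloor(\ell'-2a)/(18k^2)\rfloor$ vertices, where unused bits are ignored. We have

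$$\frac{\ell'}{36k^2}\le D\le\frac{\ell'}{9k^2}.$$

The new system has $tD$ disjoint copies of the variables, indexed by $(j,i)\in[t]\times[D]$, and its tests are $V=\{0,1\}^\ell$. Test $v$ applies the $i$-th base test of the walk $C_j(v)$ to copy $(j,i)$. It accepts when all $tD$ base tests accept. Thus, $K=2^{4ktD}\le2^{t\ell/k}\le|V|^\eta$.

The number of variables is at most $t\ell$ times a fixed polynomial in the formula size. So, by increasing the constant in $\ell$ as a function of $r$, we get $M\le|V|^\eta$ and make $|V|$ as large as required. The construction takes polynomial time. If the base system is resolvable, then choosing one of its $2^{4k}$ assignments separately for each copy shows that the new system is resolvable.

**Soundness.** Suppose that the formula is unsatisfiable, and fix an assignment $\Pi$. In each copy, the base tests that pass have density at most $4\cdot2^{-k^2}$. Restricting any positive power of the transition matrix to rows and columns in two such sets gives a matrix of norm at most $5\cdot2^{-k^2}$. Here, the projection onto constants contributes at most $4\cdot2^{-k^2}$ and the remainder at most $2^{-k^2}$. Therefore, the base tests at any $x$ prescribed steps of a random walk all pass with probability at most $(5\cdot2^{-k^2})^x$.

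Let $\mathcal B_j$ be the set of strings whose walk passes at least half of its base tests on the copies $(j,1),\ldots,(j,D)$. Since $k\ge3$, the density of $\mathcal B_j$ is at most

$$2^D\,(5\cdot2^{-k^2})^{D/2}\le2^{-k^2D/4}\le2^{-\ell'/144}=2^{-2\beta\ell'}.$$

Fewer than $2^{\eta\ell}$ tests $v$ satisfy $C_j(v)\in\mathcal B_j$ for all $j$. Otherwise, under the uniform distribution over these tests, this event would have probability one, whereas the condenser property bounds its probability by $2^{-\beta\ell'}+2^{-\Omega(\ell)}<1$.

For every other test, $\Pi$ fails more than $D/2$ base tests. Each view of such a test must disagree with $\Pi$ on a variable in each failed base test, and these base tests use disjoint copies. So, the view disagrees with $\Pi$ on at least a fraction $\kappa$ of its $tD(4k+k^2)$ variables. At most $K2^{\eta\ell}\le|V|^{2\eta}$ views belong to the exceptional tests. Hence, the system is $(\kappa,\lfloor|V|^{2\eta}\rfloor)$-sound. □
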